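# Two effects identify any number of additive confounders on bounded, monotone, aperiodic analytic curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Janzing et al. [2009] conjectured that a single hidden common cause of two variables is generically identifiable if it acts nonlinearly and the noise is additive. We study an unknown number of independent confounders whose effects add up. Each confounder has a positive analytic density on a compact interval and analytic effects, one linear combination of which has nonvanishing derivative. The curve traced by its effects is neither straight nor periodic. We prove that, within this class, the joint distribution of as few as two variables determines the number of confounders, the joint law of the effects of each one, and the law of the noise. No genericity is assumed, the independent noise terms have arbitrary laws, and there may be infinitely many confounders of square-summable size. The reason is that the Laplace transform of each confounder's effects is irreducible over the reals, up to a polynomial factor. Examples show that identifiability can fail for periodic curves and for unbounded confounders.

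## 1 Introduction

A dependence between two measured quantities may have many hidden sources. Income and health, for instance, share several causes, and each may act through its own pair of nonlinear functions. Janzing et al. [2009] begin by pointing out that one usually knows neither how many confounders are present nor which variables each of them affects. They then study one confounder with additive noise (CAN),

$$X=u(T)+N_X,\qquad Y=v(T)+N_Y,$$

where $T,N_X,N_Y$ are independent. They recover the moments of the noise in a small-noise limit and conjecture generic identifiability. In this paper we address their opening question.

For linear effects, the question belongs to overcomplete independent component analysis [Hoyer et al., 2008]. The directions of non-Gaussian sources are identifiable, but their distributions in general are not [Kagan et al., 1973, Eriksson and Koivunen, 2004]. For one nonlinear confounder, Schennach and Hu [2013] treat the errors-in-variables case $u(t)=t$. Gassiat et al. [2022] separate a signal with lighter than Gaussian tails from unknown noise with independent components, under a dependence condition. Their theorem covers one bounded confounder with invertible effects. With several confounders, it recovers only the law of their total effect.

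Lachapelle et al. [2023] do separate the terms of a nonlinear sum. They need an injective, noise-free mixture and at least $2k$ observed variables for $k$ scalar sources. Work on causal additive models with hidden variables [Maeda and Shimizu, 2021, Pham et al., 2026] concerns the relations among the observed variables and does not count the confounders of a pair.

We now fix our assumptions. There are $d\ge2$ observed variables, and $S$ denotes the vector of effects of one confounder.

**Definition 1** *A centered random vector $S$ in $\mathbb R^d$ is* admissible *if an invertible affine map takes it to $(T,g(T))$, where $T$ has a density $\rho$ on $[0,1]$ and the following hold.*

*(a) The functions $\rho$ and $g=(g_1,\dots,g_{d-1})$ are real analytic on the closed interval, $\rho>0$ there, and $g(0)=g(1)=0$.*

*(b) The function $g_1$ is not the restriction of a real analytic function on $\mathbb R$ with a period $p\le1$.*

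To interpret this, let $S=(u(T),v(T))$, where $u,v$ are analytic and $T$ has a positive analytic density on a compact interval. Call the curve *monotone* if some linear combination of $u$ and $v$ has nowhere vanishing derivative. Using this combination as the parameter and subtracting the chord gives (a). Condition (b) then fails only if the curve is a piece of a line, or of another curve invariant under a translation. Neither $u$ nor $v$ has to be invertible, and the affine map may differ between confounders.

**Definition 2** *A* multiple CAN model *for a random vector $\mathbf X$ in $\mathbb R^d$ is a representation*

$$\mathbf X=\sum_{j\in J}S_j+N,\qquad N=\sum_{i=1}^r a_iZ_i. \tag{1}$$

*Here $J$ is at most countable, the $S_j$ are admissible with $\sum_j\|S_j\|_\infty^2<\infty$, the $a_i$ are nonzero vectors in $\mathbb R^d$, and the $Z_i$ are arbitrary real random variables. All $S_j$ and $Z_i$ are jointly independent. Two models are* equivalent *if they have the same law of $N$ and, after relabeling, the same laws of the $S_j$.*

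Taking the $a_i$ to be the coordinate vectors gives the independent noise of the CAN model. The general form also allows finitely many linear confounders with arbitrary laws, and Gaussian noise with any covariance. The law of $S_j$ specifies the $j$th confounder up to reparameterization, including the set of variables it affects.

Our main result, Theorem 2, is that **any two multiple CAN models with the same observed distribution are equivalent**. It applies to every model in the class. In particular, the confounders may have symmetric, overlapping or identical curves.

Section 2 describes the zeros of the Laplace transform of one confounder. Section 3 proves identifiability and extends it, under further assumptions, to competing explanations outside the class and to direct causal effects. Section 4 gives examples and counterexamples, and Section 5 concludes. The central lemma is proved in the Appendix.

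## 2 The zeros of a single confounder

The Laplace transform $F(\zeta)=\mathbb E\,e^{\zeta\cdot S}$ of a bounded random vector is an entire function of exponential type on $\mathbb C^d$. For a sum of independent vectors the transforms multiply, so the zero set is the union of the individual zero sets. We show that an admissible confounder contributes essentially one irreducible piece to this union, and that this piece determines the confounder.

Gassiat et al. [2022] also use zeros of Laplace transforms for identifiability. Irreducibility plays a similar role in phase retrieval, where Bianchi [2016] discusses how difficult it is to verify for a given function. Proving irreducibility by continuing zeros into one another is familiar from spectral theory [Eremenko and Gabrielov, 2009].

We use the following standard facts [Chirka, 1989, Hörmander, 1990].

- The zero set of a nonzero entire function is a locally finite union of irreducible hypersurfaces, called its components. These, with their orders of vanishing, form its *divisor*. Any part of a divisor is the divisor of an entire function.
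- A zero with nonzero gradient lies on exactly one component, which has order one. We call two zeros *linked* if a path of such zeros joins them. Linked zeros lie on the same component.
- If two entire functions of exponential type have the same divisor, their ratio is $Ce^{b\cdot\zeta}$. This follows from Hadamard's theorem on complex lines. If both functions are real on $\mathbb R^d$, then $b$ and $C$ are real.

An affine change of $S$ changes $F$ only by a real linear substitution and a zero-free factor. We may therefore write

$$F(z,w)=\int_0^1e^{zx+w\cdot g(x)}\rho(x)\,dx,\qquad z\in\mathbb C,\ w\in\mathbb C^{d-1}.$$

We first locate the large zeros on lines that are nearly parallel to the $z$-axis.

**Lemma 1** *Let $K\subset\mathbb R^{d-1}\times\mathbb C^{d-1}$ be compact and convex with $(0,0)\in K$. Suppose that $\varphi(x)=x+s\cdot g(x)$ has positive derivative on $[0,1]$ for all $(s,w')\in K$. Then, uniformly on $K$, the zeros of $z\mapsto F(z,zs+w')$ of large modulus are simple and have the form*

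$$z_n(s,w')=2\pi in+\log\frac{\rho(0)\varphi'(1)}{\rho(1)\varphi'(0)}+o(1),$$

*with one zero for each large $|n|$. The corresponding zero of $F$ is linked to $(z_n,0)$, where $z_n:=z_n(0,0)$.*

Proof: Two integrations by parts give, uniformly on $K$,

$$zF(z,zs+w')=\frac{\rho(1)}{\varphi'(1)}e^z-\frac{\rho(0)}{\varphi'(0)}+O\Big(\frac{1+|e^z|}{|z|}\Big).$$

Rouché's theorem gives the location and simplicity of the large zeros, and their continuity in $(s,w')$. Moving $(s,w')$ along a segment to $(0,0)$ provides the link. □

The next lemma, proved in the Appendix, says that these infinitely many sheets belong together.

**Lemma 2** *For all large $n$, the zeros $(z_n,0)$ and $(z_{n+1},0)$ are linked.*

The idea is as follows. In Lemma 1, the zeros arise from cancellation between the two endpoints of the curve. If $w$ is moved to a suitable complex value of order $n$, a saddle point begins to contribute a third term. Locally, the zero set then resembles $\{e^\alpha+e^\beta=1\}$, which is connected. Several saddle points may have the same exponential size. Unless the curve is periodic, however, one of them becomes visible strictly before the others.

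We write $\overline V$ for the complex conjugate of a set $V$.

**Theorem 1** *For every admissible $S$ there are an irreducible, non-algebraic hypersurface $V$ and a real polynomial $P$ such that $F=PF_0$. Here $F_0$ is entire of exponential type and vanishes exactly on $V\cup\overline V$, to first order.*

Proof: By Lemma 2, the points $(z_n,0)$ with large positive $n$ lie on one component $V$, of order one. Since $z_{-n}=\overline{z_n}$, those with large negative $n$ lie on $\overline V$. The hypersurface $V$ meets the line $w=0$ in an infinite discrete set, so it is not algebraic.

Let $\Delta$ be the rest of the divisor of $F$. By Lemma 1 with $s=0$, the coordinate $z$ is bounded on $\Delta$ whenever $w$ is bounded. By the argument principle, the number $m$ of points of $\Delta$ above $w$, counted with multiplicity, is constant, and their power sums are entire in $w$. Thus $\Delta$ is the divisor of

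$$P(z,w)=\prod_{k=1}^m\big(z-\alpha_k(w)\big)=z^m+c_1(w)z^{m-1}+\dots+c_m(w)$$

with entire coefficients. If $m=0$ we take $P=1$.

Otherwise, fix all coordinates of $w$ except $w_j$, and apply Lemma 1 with $s=\varepsilon e_j$ for a small $\varepsilon>0$. On $\Delta$, a bound on $w_j-\varepsilon z$ implies a bound on $z$, and hence on $w_j$. Therefore every factor of

$$\prod_{k=1}^m\big(w_j-\varepsilon\alpha_k(w)\big)$$

tends to infinity as $w_j\to\infty$. The product is entire in $w_j$, so it is a polynomial. Each factor eventually has modulus at least one, so each grows at most polynomially. The $c_k$ are thus polynomials in each variable separately, and hence polynomials. They are real because $\Delta$ is invariant under conjugation. Finally, division by a polynomial preserves exponential type. □

The polynomial factor causes no ambiguity.

**Lemma 3** *Two admissible laws with the same set $V\cup\overline V$ are equal.*

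Proof: Let the laws be $\mu$ and $\nu$, with transforms $F=PF_0$ and $G=QG_0$. Then $F_0=Ce^{b\cdot\zeta}G_0$ with real $b$ and $C$. After translating $\nu$ and absorbing $C$ into $P$, we have $QF=PG$. By uniqueness of the Fourier transform,

$$\int Q(\partial)f\,d\mu=\int P(\partial)f\,d\nu\qquad\text{for all smooth }f. \tag{2}$$

We construct suitable test functions. Let $P$ have degree $m$ and leading homogeneous part $P_m$. Any subarc of the curve of $\nu$ has infinitely many tangent directions, because the curve is analytic and not straight. Since $P_m$ vanishes on only finitely many hyperplanes, the subarc has an interior point $y$ and a normal vector $\xi$ at $y$ with $P_m(\xi)\neq0$. Choose a smooth $\psi$ near $y$ that vanishes on the curve and satisfies $\nabla\psi(y)=\xi$. Choose a bump function $\chi\ge0$ with small support and $\chi(y)>0$. On the curve, all derivatives of $f=\chi\psi^m$ of order below $m$ vanish, and

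$$P(\partial)f=m!\,\chi\,P_m(\nabla\psi) \tag{3}$$

does not change sign.

It follows that the distribution on the right of (2) has the whole curve of $\nu$ as its support. The same argument applies on the left, so the two curves coincide. Hence $d\nu=\kappa\,d\mu$ for a positive continuous function $\kappa$.

Let $\kappa_1$ be the value of $\kappa$ at the endpoint $x=1$. For an open set of real vectors $\xi$, the function $y\mapsto\xi\cdot y$ has its unique maximum on the curve at this endpoint. For these $\xi$,

$$\frac{Q(t\xi)}{P(t\xi)}=\frac{G(t\xi)}{F(t\xi)}\longrightarrow\kappa_1\qquad(t\to+\infty).$$

So $Q-\kappa_1P$ is zero or has degree below $m$. Equation (2) becomes

$$\int(\kappa-\kappa_1)P(\partial)f\,d\mu=\int(Q-\kappa_1P)(\partial)f\,d\mu .$$

If $\kappa-\kappa_1$ had a strict sign on some subarc, the test function in (3) would make the left side nonzero and the right side zero. Thus $\kappa$ is constant, and the original laws are translates of each other. Both are centered, so they are equal. □

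## 3 Identifying Confounders from the Joint Distribution

The noise need not have a Laplace transform. Nevertheless, it can hide only hyperplanes of zeros. The proof adapts the classical device behind the Darmois–Skitovich theorem [Kagan et al., 1973].

**Lemma 4** *Let $W$ and $W'$ have entire Laplace transforms $\Psi$ and $\Psi'$. Let $N$ and $N'$ be as in (1), independent of $W$ and $W'$ respectively, and let $a_1,\dots,a_r$ list the vectors occurring in either of them. If $W+N$ and $W'+N'$ have the same law, then $\Psi$ and $\Psi'$ vanish to the same order on every irreducible hypersurface that is not of the form $\{a_i\cdot\zeta=c\}$.*

Proof: We may assume $r\ge1$. Characteristic functions do not vanish near the origin, so for small real $\xi$,

$$\log(\Psi/\Psi')(i\xi)=\sum_{k=1}^r\psi_k(a_k\cdot\xi) \tag{4}$$

with continuous functions $\psi_k$.

Suppose that the orders differ by $m\ne0$ on a hypersurface $Y$ not of the stated form. Near a generic point of $Y$ we have $\Psi/\Psi'=f^mh$, where $f$ is a local equation of $Y$ with $\nabla f\ne0$, and $h$ is holomorphic and nonzero. At such a point $\nabla f$ is not a multiple of any $a_k$, since otherwise $a_k\cdot\zeta$ would be constant on $Y$. We can therefore choose real vectors $v_k\perp a_k$ with $v_k\cdot\nabla f\neq0$.

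The operator $\partial_{v_1}\cdots\partial_{v_r}$ annihilates the right side of (4) in the sense of distributions. So the meromorphic function $\partial_{v_1}\cdots\partial_{v_r}\log(\Psi/\Psi')$ vanishes on an open subset of $i\mathbb R^d$, and hence everywhere. But it has a pole on $Y$, with leading term

$$m(-1)^{r-1}(r-1)!\,f^{-r}\prod_k(v_k\cdot\nabla f).$$

This is a contradiction. □

**Theorem 2** *Let $d\ge2$. Two multiple CAN models in the sense of Definition 2 that induce the same distribution of $\mathbf X$ are equivalent.*

Proof: Let $F_j$ be the transform of $S_j$. Since $S_j$ is centered, $F_j=1+O(\|S_j\|_\infty^2)$ uniformly on compact sets. Hence $\Psi=\prod_jF_j$ converges locally uniformly, and its divisor is the sum of the divisors of the $F_j$. The series $\sum_jS_j$ converges in $L^2$ and has the entire characteristic function $\Psi(i\xi)$, so $\Psi$ is its Laplace transform.

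Fix an admissible law $\mu$ with hypersurface $V$. Because $V$ is not algebraic, no nonzero polynomial vanishes on it. By Theorem 1 and Lemma 3, the order of $F_j$ on $V$ is one if $S_j$ has law $\mu$, and zero otherwise. Thus

$$\#\{j\in J: S_j\sim\mu\}=\text{order of }\Psi\text{ on }V. \tag{5}$$

By Lemma 4, the right side is the same for both models. This holds for every admissible $\mu$, so the confounders agree after relabeling.

In particular, both models have the same $\Psi$. The characteristic functions of their noise vectors therefore agree on the dense set where $\Psi(i\xi)\ne0$, and hence everywhere. □

A competing explanation might use confounders that are multidimensional, discrete or non-smooth. For $d=2$ we can also treat such explanations, under one more condition on the true curves. In the coordinates of Definition 1, it reads:

*(c) We have $g'(0)\neq g'(1)$, and for every real $a$ the function $g(x)-ax$ has a unique maximizer or a unique minimizer on $[0,1]$.*

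Every strictly convex or strictly concave $g$ satisfies (b) and (c).

**Lemma 5** *If $d=2$ and $S$ is admissible and satisfies (c), then the polynomial in Theorem 1 is constant.*

Proof: Put $R=|z|+|w|$. For each $\varepsilon>0$ there is a $C$ such that $F(z,w)\ne0$ whenever

$$R\ge C,\qquad|z+wg'(1)|\ge\varepsilon R,\qquad\operatorname{Re}z\ge C\big(|\operatorname{Re}w|+\log R\big). \tag{6}$$

Indeed, for large $C$ the real part of $zx+wg(x)$ has derivative at least $\frac12\operatorname{Re}z$. Also, $|z+wg'(x)|\ge\varepsilon R/2$ on an interval $[1-\delta,1]$ that depends only on $\varepsilon$ and $g$. Integrating by parts twice on this interval, and bounding the remaining integral directly, gives

$$e^{-z}F(z,w)=\frac{\rho(1)}{z+wg'(1)}+O(R^{-2})\neq0 .$$

The other endpoint gives the same conclusion with $g'(0)$ and $-\operatorname{Re}z$ in (6).

Suppose that $P$ is not constant. It is monic in $z$, so it has a root $z(w)$ given by a Puiseux series at infinity. If $z(w)$ grew faster than $w$, we could choose $\arg w$ to make its leading term positive, contradicting (6). Hence $z(w)=-aw+o(|w|)$ for some $a\in\mathbb C$. By (c) and symmetry, we may assume $a\neq g'(1)$.

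By (6), $\operatorname{Re}z(w)\le C'\log|w|$ along both imaginary half-axes, on every sheet of the series. This forces $a$ to be real. It also excludes a next term $cw^\beta$ with $0<\beta<1$: each half-turn changes the argument of this term by $\beta\pi<\pi$, so on some half-axis and some sheet its real part would be positive. Thus $z(w)=-aw+c+o(1)$, and

$$0=\int_0^1e^{(c+o(1))x}\,e^{w(g(x)-ax)}\rho(x)\,dx .$$

Divide by $\int_0^1e^{w(g(x)-ax)}\rho(x)\,dx$ and let $w\to+\infty$ or $w\to-\infty$, according to whether the unique extremum $x_*$ is a maximum or a minimum. The limit is $e^{cx_*}\neq0$, a contradiction. □

We must require that the competing confounders contain no separate noise term in a single coordinate. For this we use the dependence condition of Gassiat et al. [2022]:

*(H) The Laplace transform does not vanish identically on any complex line $\zeta_1=c$ or $\zeta_2=c$.*

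For example, (H) holds for $(u(T),v(T))$ whenever $u$ and $v$ are continuous and injective on a compact interval, whatever the law of $T$ on that interval. The restriction to such a line is then the transform of a nonzero complex measure.

**Theorem 3** *In model (1), let $d=2$, let $J$ be finite, let $N$ have independent components, and let every $S_j$ satisfy (c). Suppose that $\mathbf X$ has the same law as a sum $R_1+\dots+R_k+N'$ of independent vectors, where $N'$ has independent components and the $R_l$ are bounded and satisfy (H). Then $J$ can be partitioned into possibly empty sets $J_1,\dots,J_k$ such that*

$$R_l-\mathbb ER_l\ \sim\ \sum_{j\in J_l}S_j .$$

*If $R_l$ is concentrated on a Lebesgue null set, such as a $C^1$ curve, then $J_l$ has at most one element.*

Proof: Let $G_l$ be the transform of $R_l$. By Lemma 5, the divisor of $F_j$ is exactly $V_j\cup\overline{V_j}$. By Lemma 4, the divisors of $\prod_jF_j$ and $\prod_lG_l$ can differ only on lines $\zeta_1=c$ or $\zeta_2=c$. Neither contains such a line, so they are equal.

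The divisor of each $G_l$ is invariant under conjugation. Hence there is a partition of $J$ for which $G_l$ and $\prod_{j\in J_l}F_j$ have the same divisor. Their ratio is $e^{b_l\cdot\zeta}$ with $b_l$ real, which proves the first claim.

The sum of two independent admissible vectors in $\mathbb R^2$ has a density, because the Jacobian of the sum of their curves is analytic and not identically zero. This proves the second claim. □

Thus a competing explanation of this kind can only merge true confounders into groups. It cannot split or recombine them.

Finally, we allow direct effects when the causal order is known.

**Corollary 1** *Consider models*

$$X_i=f_i(X_1,\dots,X_{i-1})+W_i+N_i,\qquad i=1,\dots,d,$$

*where the $f_i$ are measurable, $W$ is a finite sum of independent admissible vectors, and the $N_i$ have everywhere positive densities and are independent of each other and of these vectors. Within this class, the law of $\mathbf X$ determines the number and the laws of the admissible vectors. It also determines each $f_i$ almost everywhere and each law of $N_i$, up to additive constants.*

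Proof: Condition on $(X_1,\dots,X_{i-1})=x$. Since the noise densities are positive, the conditional law of $W_i$ has the same null sets as its unconditional law, for almost every $x$. Let $W^x$ have this conditional law. Then $X_i$ is conditionally distributed as the independent sum $f_i(x)+W^x+N_i$.

Take a second model, marked by primes, and two such points $x,y$. Cross-multiplying the conditional characteristic functions cancels the noise near the origin. What remains involves only bounded variables, so

$$f_i(x)+f_i'(y)+W^x+W'^{\,y}\ \sim\ f_i'(x)+f_i(y)+W'^{\,x}+W^y,$$

with independent summands on each side. Comparing essential suprema shows that $f_i-f_i'$ is almost everywhere constant. The residual vectors $W+N$ and $W'+N'$ therefore have the same law up to a shift, and Theorem 2 applies. □

## 4 Examples

Throughout this section, effects are centered by subtracting their means.

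**Example 1: common nonlinearities.** Let $T$ be uniform or truncated normal on a compact interval. Let $v$ be analytic on $\mathbb R$ and not affine, and suppose that $v'$ has a finite or infinite limit at $+\infty$. Then $v'$ is not periodic, so $(T,v(T))$ is admissible. This includes nonlinear polynomials, exponentials, $\tanh$ and finite sums of Gaussian bumps. Theorem 2 separates any finite collection of such confounders, including repeated copies of the same one.

**Example 2: the model of Janzing et al. [2009, Section 3].** There $T$ is uniform on $[0,1]$, and the effects are an invertible linear image of $(A(T),B(T))$, where $A$ and $B$ are normal densities with means $-0.1$ and $1.1$ and standard deviation $0.1$. On $[0,1]$ we have $A'<0$, and the slope

$$\frac{B'(t)}{A'(t)}=-\frac{1.1-t}{t+0.1}\,e^{120t-60}$$

is strictly monotone. Conditions (a)–(c) hold, so Theorems 2 and 3 both apply, at any noise level.

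**Example 3: periodic curves.** Let $A_m=(T,\sin2\pi T)$ and $B_m=(T',2\sin2\pi T')$, with $T,T'$ uniform on $[0,m]$. Let $\epsilon$ be uniform on $\{0,1\}$. With independent summands,

$$A_2+B_1\ \sim\ A_1+B_1+(\epsilon,0)\ \sim\ A_1+B_2 .$$

The two outer models satisfy (a), have no noise, and are not equivalent. So (b) cannot be weakened to nonlinearity.

**Example 4: unbounded confounders.** Let $T_1,T_2$ be independent standard normal variables. Then so are $Z=(T_1+T_2)/\sqrt2$ and $Z'=(T_1-T_2)/\sqrt2$, and

$$(T_1,T_1^2)+(T_2,T_2^2)=(\sqrt2Z,Z^2)+(0,Z'^2).$$

Two nonlinear confounders are indistinguishable from one confounder plus noise. Without boundedness, therefore, even the number of confounders can be unidentifiable.

## 5 Conclusion and Future Work

For independent additive confounders with positive analytic densities on bounded, monotone, aperiodic analytic curves, two observed variables determine how many confounders there are and what each of them does. Equation (5) expresses the number of confounders with a given law as an order of vanishing.

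These results concern the population distribution. We give no estimator or convergence rate, and since the proof relies on analytic continuation, estimation may be severely ill-conditioned. We do not know whether analyticity, monotonicity or positivity of the density at the endpoints can be dropped. Periodic arcs that do not consist of two or more complete periods are excluded by (b), although the construction of Example 3 does not apply to them. Their status is also open.

## Appendix: proof of Lemma 2

We work in the plane $w=(w_1,0,\dots,0)$, and write $w$ for $w_1$ and $g$ for $g_1$. Put $\lambda=2\pi n$ and $\varphi_\theta(x)=x+\theta g(x)$ for $\theta\in\mathbb C$. Define

$$\Phi_n(\eta,\theta):=i\lambda F(i\lambda+\eta,i\lambda\theta)=i\lambda\int_0^1e^{i\lambda\varphi_\theta(x)}e^{\eta x}\rho(x)\,dx,$$

$$L(\eta,\theta):=\frac{\rho(1)}{\varphi_\theta'(1)}e^\eta-\frac{\rho(0)}{\varphi_\theta'(0)} .$$

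Note that $\varphi_\theta(0)=0$ and $\varphi_\theta(1)=1$ for all $\theta$. Since $g\not\equiv0$, the number $\theta_0:=-1/\min g'$ is positive. All estimates below are uniform for $\eta$ in compact sets.

**Step 1: a saddle point expansion.** Fix $\theta^\circ\in[0,\theta_0]$. Choose a bounded complex neighborhood $U$ of $[0,1]$ such that $g$ and $\rho$ are holomorphic near its closure, $\rho\neq0$ on the closure, and all critical points of $\varphi_{\theta^\circ}$ in the closure lie in $[0,1]$.

We claim that there is a disc $D$ about $\theta^\circ$ with the following property. If $\theta^*\in D$, and the critical points of $\varphi_{\theta^*}$ in $U$ are simple and differ from $0$ and $1$, then uniformly for $\theta$ near $\theta^*$,

$$\Phi_n=L+O(\lambda^{-1})+\lambda^{1/2}\sum_{m\in M}e^{i\lambda h_m(\theta)}\Big(b_m(\theta)e^{\eta x_m(\theta)}+O(\lambda^{-1})\Big). \tag{7}$$

Here the $x_m(\theta)$, $m\in M$, are some of the distinct critical points of $\varphi_\theta$ in $U$, the $h_m(\theta)=\varphi_\theta(x_m(\theta))$ are their critical values, and the $b_m$ are holomorphic and nonvanishing.

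This is the method of steepest descent, and we give the contour deformation. Since $\varphi_{\theta^\circ}$ is nonconstant, compactness yields $\delta>0$ and $D$ such that, for $\theta\in D$, each $x\in[0,1]$ lies inside a closed disc in $U$ on whose boundary $|\varphi_\theta-\varphi_\theta(x)|>\delta$. Consequently, every segment of length $\delta$ starting at $\varphi_\theta(x)$ can be lifted through $\varphi_\theta$ to a path starting at $x$, and all such lifts stay in $U$. Shrink $D$ so that also $|\operatorname{Im}\varphi_\theta|<\delta/4$ on $[0,1]$.

Write $\varphi=\varphi_{\theta^*}$. Choose $\omega$ with $|\omega|=1$ and $\operatorname{Im}\omega>1/2$ such that no line of direction $\omega$ contains two distinct numbers among $0$, $1$ and the critical values. For each $x\in[0,1]$, lift the segment $\varphi(x)+[0,\delta]\omega$ starting from $x$.

The lifts from $0$ and $1$ meet no critical point. The analytic function $x\mapsto\operatorname{Im}(\varphi(x)/\omega)$ is nonconstant, so only finitely many of the segments contain a critical value. Away from the corresponding values of $x$, the lift is unique and continuous in $x$. At an exceptional $x$, the lift meets at most one critical point $x_m$, near which $\varphi=h_m+u^2$ in a local coordinate $u$. The left and right limits of the lifts therefore either agree, or separate at $x_m$ into the two halves of a path on which $\varphi-h_m\in[0,\infty)\omega$.

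By Cauchy's theorem, we may replace $[0,1]$ by

- the lift from $0$ and the reversed lift from $1$;
- an integer multiple of one such path through each critical point;
- finitely many paths of finite length on which $\operatorname{Im}\varphi>\delta/4$.

We keep these contours for $\theta$ near $\theta^*$. The last group contributes an exponentially small term. Along the two endpoint lifts, $\operatorname{Im}\varphi_\theta$ starts at zero and has positive derivative, so integration by parts gives $L+O(\lambda^{-1})$. Each remaining path descends on both sides of a simple saddle. Laplace's method in the coordinate $u$, which depends holomorphically on $\theta$, gives its term in (7) [Olver, 1974, Chapter 4]. We let $M$ index the saddles with nonzero integer coefficient. This proves the claim.

**Step 2: the use of aperiodicity.** From now on, $U$ and $D$ are those for $\theta^\circ=\theta_0$, and $D^*=D\setminus\{\theta_0\}$. Critical points satisfy $g'(x)=-1/\theta$, and $g''$ has finitely many zeros in $U$. After shrinking $D$, we may thus assume that $0\notin D$, that no critical point lies on $\partial U$, and that for $\theta\in D^*$ all critical points in $U$ are simple and differ from $0$ and $1$. They can be continued along any path in $D^*$, and they converge to points of $[0,1]$ as $\theta\to\theta_0$ along a radius. Differentiation gives

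$$h_m'=g(x_m),\qquad h_m''=-x_m'/\theta .$$

Since $g'(x_m)=-1/\theta$, the function $x_m$ is nonconstant, and so $h_m'\not\equiv0$.

We claim that also $h_m'\not\equiv h_l'$ for $m\neq l$. Otherwise $x_m-x_l$ is a nonzero constant $p$, and $g(x_l+p)=g(x_l)$. Letting $\theta\to\theta_0$ shows that $p$ is real with $|p|\le1$. We may assume $p>0$. The identity $g(x+p)=g(x)$ then holds on a set accumulating at a point of $[0,1-p]$, and hence in a neighborhood of $[0,1-p]$. Thus $g$ extends to a real analytic function of period $p$, contrary to (b).

**Step 3: the region where the endpoints dominate.** Let $\Omega$ be the open set of those $\theta$ with $\varphi_\theta'(0)\varphi_\theta'(1)\ne0$ that have a neighborhood on which $\Phi_n\to L$ uniformly. For $\theta^\circ\in[0,\theta_0)$, Step 1 applies with no critical points, so $[0,\theta_0)\subset\Omega$. Let $\Omega_0$ be the connected component of $\Omega$ containing this interval.

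No real $\theta>\theta_0$ in $D^*$ belongs to $\Omega$. For such $\theta$, the derivative $\varphi_\theta'$ changes sign on $[0,1]$. The real stationary phase formula gives

$$\Phi_n=\lambda^{1/2}\sum_m b_me^{i\lambda h_m}e^{\eta x_m}+O(1),$$

where the sum runs over the real critical points, the $h_m$ are real, and $b_m\neq0$. The functions $e^{\eta x_m}$ are linearly independent, so $\sup_{|\eta|\le1}|\Phi_n|\to\infty$.

It follows that $\partial\Omega_0\cap D^*$ is uncountable. Otherwise its complement in $D^*$ would be connected, hence contained in $\Omega_0$, and only countably many points of $D^*$ would lie outside $\Omega$.

Next, on an open subset of $D^*$ where (7) holds,

$$\theta\in\Omega\iff\operatorname{Im}h_m(\theta)>0\ \text{ for all }m\in M. \tag{8}$$

The implication from right to left is immediate. Conversely, suppose that $\operatorname{Im}h_m(\theta)\le0$ for some $m\in M$. By Step 2, there are points arbitrarily close to $\theta$ at which $\operatorname{Im}h_m<0$ and the numbers $\operatorname{Im}h_l$, $l\in M$, are distinct. At such a point one term of (7) dominates and tends to infinity. So $\theta\notin\Omega$.

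**Step 4: one saddle emerges first.** Cover $D^*$ by countably many discs on which all the $h_m$ are single valued. In each disc, discard the zeros of the functions $h_m'$ and $h_m'-h_l'$, and the isolated points of the sets $\{\operatorname{Im}h_m=\operatorname{Im}h_l=0\}$, for $m\ne l$. This removes countably many points. Choose $\theta^*\in\partial\Omega_0\cap D^*$ among the remaining ones, and use (7) near $\theta^*$.

Since $\theta^*\notin\Omega$, (8) shows that the numbers $\operatorname{Im}h_m(\theta^*)$, $m\in M$, are nonnegative and that

$$M^*=\{m\in M:\operatorname{Im}h_m(\theta^*)=0\}$$

is nonempty. By the choice of $\theta^*$, the functions $\operatorname{Im}h_m$, $m\in M^*$, vanish on the same smooth analytic arc through $\theta^*$. By (8), they are all positive on the same side of this arc, and near $\theta^*$ that side belongs to $\Omega_0$.

The derivatives $h_m'(\theta^*)$, $m\in M^*$, are therefore positive multiples of one another. They are also distinct. Give the index $1$ to the one of least modulus, and call it $y$. Then

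$$h_m'(\theta^*)=r_my,\qquad r_1=1,\qquad r_m>1\ \text{ for }m\in M^*\setminus\{1\}.$$

Let $\beta_n\in[0,2\pi)$ be congruent to $\lambda h_1(\theta^*)$ modulo $2\pi$. Introduce a coordinate $\sigma$ by

$$\theta=\theta^*+\frac{\sigma-\frac12\log\lambda-i\beta_n}{i\lambda y}. \tag{9}$$

For bounded $\sigma$, Taylor's formula gives $\lambda^{1/2}e^{i\lambda h_1(\theta)}\to e^\sigma$. The other terms with $m\in M^*$ are $O(\lambda^{(1-r_m)/2})$, and those with $m\notin M^*$ are exponentially small. Hence, locally uniformly in $(\eta,\sigma)\in\mathbb C^2$,

$$\Phi_n\longrightarrow E(\eta,\sigma):=L(\eta,\theta^*)+b_1(\theta^*)\,e^{\sigma+\eta x_1(\theta^*)} . \tag{10}$$

The zero set of $E$ has the form $e^\sigma=q(\eta)$, where $q$ is entire and has infinitely many zeros, all simple. It is a covering of the connected set $\{q\ne0\}$, and a loop around a zero of $q$ changes $\sigma$ by $2\pi i$. So the zero set of $E$ is path connected. Moreover, $\partial_\sigma E$ never vanishes.

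**Step 5: linking the zeros.** Put $\theta(t)=\theta^*+it/y$. For $m\in M^*$ we have $\operatorname{Im}h_m(\theta(t))=r_mt+O(t^2)$. Choose $\varepsilon>0$ so small that these functions increase on $[0,\varepsilon]$, that (7) holds along this segment, and that $\theta(t)\in\Omega_0$ for $0<t\le\varepsilon$.

Fix a path in $\Omega_0$ from $0$ to $\theta(\varepsilon)$, and continue it along the segment to $\theta^*$. Along this compact path, choose a continuous zero $c(\theta)$ of $L(\cdot,\theta)$ with $c(0)$ real. On the circles of radius one about $c(\theta)$ and $c(\theta)+2\pi i$, the function $|L|$ is bounded below by some $\ell>0$.

For a constant $C>0$, let $t_n=(\frac12\log\lambda+C)/\lambda$. By monotonicity, the saddle terms in (7) are $O(e^{-C})+o(1)$ at $\theta(t)$, uniformly for $t_n\le t\le\varepsilon$. On the earlier part of the path, $\Phi_n\to L$ uniformly. We can therefore fix $C$ so that, for all large $n$, we have $|\Phi_n-L|<\ell$ on both circles along the whole path from $0$ to $\theta(t_n)$.

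By Rouché's theorem, each circle encloses exactly one zero of $\Phi_n(\cdot,\theta)$. This zero is simple and moves continuously with $\theta$. At $\theta=0$, the two zeros correspond to $(z_n,0)$ and $(z_{n+1},0)$. At $\theta(t_n)$, the coordinate (9) has the value $\sigma_n=-C+i\beta_n$. Thus $(z_n,0)$ and $(z_{n+1},0)$ are linked to zeros $(\eta_n,\sigma_n)$ and $(\eta_n',\sigma_n)$, which lie in a compact set independent of $n$.

Suppose that these two zeros fail to be linked for infinitely many $n$. Along a subsequence, they converge to two zeros of $E$. Join the limits by a path in the zero set of $E$. By (10) and Rouché's theorem in $\sigma$, for large $n$ there is a nearby path of zeros of $\Phi_n$ on which $\partial_\sigma\Phi_n\neq0$. In a fixed small neighborhood of either limit, the zero set of $\Phi_n$ is a single graph over a disc in the $\eta$-plane, again with $\partial_\sigma\Phi_n\ne0$. So the path can be extended to $(\eta_n,\sigma_n)$ and $(\eta'_n,\sigma_n)$. This links them, a contradiction. □

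## References

G. Bianchi. The covariogram and Fourier–Laplace transform in $\mathbb C^n$. *Proceedings of the London Mathematical Society*, 113, 2016. arXiv:1312.7816.

E. M. Chirka. *Complex Analytic Sets*. Kluwer, 1989.

A. Eremenko and A. Gabrielov. Analytic continuation of eigenvalues of a quartic oscillator. *Communications in Mathematical Physics*, 287, 2009.

J. Eriksson and V. Koivunen. Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Processing Letters*, 11, 2004.

É. Gassiat, S. Le Corff, and L. Lehéricy. Deconvolution with unknown noise distribution is possible for multivariate signals. *Annals of Statistics*, 50, 2022. arXiv:2006.14226.

L. Hörmander. *An Introduction to Complex Analysis in Several Variables*. North-Holland, third edition, 1990.

P. O. Hoyer, S. Shimizu, A. J. Kerminen, and M. Palviainen. Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *International Journal of Approximate Reasoning*, 49, 2008.

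D. Janzing, J. Peters, J. Mooij, and B. Schölkopf. Identifying confounders using additive noise models. In *UAI*, 2009. arXiv:1205.2640.

A. M. Kagan, Yu. V. Linnik, and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

S. Lachapelle, D. Mahajan, I. Mitliagkas, and S. Lacoste-Julien. Additive decoders for latent variables identification and Cartesian-product extrapolation. In *NeurIPS*, 2023. arXiv:2307.02598.

T. N. Maeda and S. Shimizu. Causal additive models with unobserved variables. In *UAI*, 2021.

F. W. J. Olver. *Asymptotics and Special Functions*. Academic Press, 1974.

T. Pham, T. N. Maeda, and S. Shimizu. Causal additive models with unobserved causal paths and backdoor paths. In *AISTATS*, 2026. arXiv:2502.07646.

S. M. Schennach and Y. Hu. Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *Journal of the American Statistical Association*, 108:177–186, 2013.
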